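# On a Short Proof of the Consistency of Bayesian Adaptive Testing under the Rasch Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof that the posterior distribution of ability in the Rasch model concentrates around the truth at rate $\sqrt J$ after $J$ items, and that the posterior mean, median and mode are consistent. These are the main results of Yang, Wei and Chen (2024). The proof compares the likelihood at four points and then uses the fact that probabilities sum to one. It needs no general contraction theorem, martingale inequality or limit theorem for the responses. It treats fixed and adaptive tests at once and gives explicit bounds for every test length. We also show that the original assumptions omit a necessary condition on the prior, and we prove each result in every case in which it is true.

## 1 Introduction

In computerized adaptive testing (CAT), each item is chosen in light of the responses already given. Bayesian ability estimators suit this setting because they are defined from the first item onward. Their large-sample behavior requires an argument, however, since adaptively collected responses are neither independent nor identically distributed.

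Yang et al. (2024) state three guarantees under the Rasch model. Their Theorem 1 gives posterior concentration at rate $\sqrt J$ for a fixed bounded sequence of items. Their Theorems 2 and 3 give consistency of the posterior mean, median and mode under adaptive selection. The proof verifies Kullback–Leibler and Hellinger conditions, applies a general theorem of Ghosal and van der Vaart (2007), and reaches adaptive tests by conditioning on the selected items.

We derive all three guarantees from one observation. Let $L$ be the likelihood and $\theta_0$ the true ability, and let $u$ lie between $\theta_0$ and $w$. The curvature of $\log L$ gives, for every response pattern,

$$
L(\theta_0)\,\frac{L(w)}{L(u)}\;\le\; e^{-\kappa J(u-\theta_0)(w-u)}\,L(\theta_0+w-u),
$$

where $\kappa>0$ is a lower bound on the information in one item. Now sum over response patterns. The left side becomes the expected likelihood ratio, and the likelihood on the right sums to one, however the items were chosen. The Cauchy–Schwarz inequality turns this into a bound on the posterior.

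Theorems 1–3 below are numbered as in Yang et al. (2024), and Theorem 1 now covers adaptive tests as well. Their first two theorems are false without a condition on the prior mass near $\theta_0$, which they leave implicit. Proposition 1 identifies the exact conditions.

### 1.1 Literature Review

Bayesian item selection was developed by Owen (1975) and van der Linden (1998), and Chang and Stout (1993) proved asymptotic posterior normality for non-adaptive tests. For adaptive tests, Chang and Ying (2009) and Wang et al. (2015) analyzed the maximum likelihood estimator through the martingale property of the score. The closest general treatment of adaptive posteriors is Kujala (2016), who proves consistency for almost every parameter value and, for priors with a continuous positive density, asymptotic normality. Jayasinghe et al. (2026) obtain the parametric rate for an adaptive Bradley–Terry model using martingales and local asymptotic normality.

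The shortest earlier route to the rate that we know is the classical one behind these last two works. It expands the log-likelihood, bounds the score by a martingale inequality, discards the event on which the score is large, and estimates the posterior on what remains. Our proof uses the same curvature bounds. The score cancels from the four-point comparison, so there is no random term to control and no event to discard.

Several ingredients are borrowed. In a natural exponential family, $p_{\theta_0}p_w/p_u$ is proportional to $p_{\theta_0+w-u}$ (see, e.g., Nielsen & Nock, 2014). Lemma 1 is an inequality version of this identity that survives adaptive selection. The weaker fact that the expected ratio is at most one is known from one-sided testing with e-values (Grünwald & Koolen, 2025; Ramdas & Wang, 2024). Restricting the marginal likelihood to a neighborhood of the truth goes back to Schwartz (1965), and bounding a posterior probability by its square root appears in Walker (2004). Our contribution is the argument that combines these ideas. No result from these works is assumed.

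Section 2 introduces the model, and Section 3 proves the three theorems. Section 4 compares them with the original statements, and Section 5 concludes.

## 2 Model and Adaptive Methods

### 2.1 Model Setup

Let $G(t)=e^t/(1+e^t)$. An item selection rule assigns the $j$-th item a difficulty $b_j=b_j(X_1,\dots,X_{j-1})$, where $X_i\in\{0,1\}$ is the response to item $i$. Given the past, a test-taker of ability $\theta$ answers item $j$ correctly with probability $G(\theta-b_j)$. A fixed test is the case in which each function $b_j$ is constant. Our bounds are uniform over rules, so they extend to randomized rules by conditioning on the independent random seed.

The probability of a response pattern $\boldsymbol x\in\{0,1\}^J$ is

$$
L(\theta)=L(\theta;\boldsymbol x)=\prod_{j=1}^J G(\theta-b_j)^{x_j}\bigl(1-G(\theta-b_j)\bigr)^{1-x_j}.
$$

Write $\ell=\log L$. The main proofs use two facts about the model, both valid for every real $\theta$:

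$$
\sum_{\boldsymbol x}L(\theta;\boldsymbol x)=1,
\qquad
\ell''(\theta)=-\sum_{j=1}^J G'(\theta-b_j).
\tag{1}
$$

The second follows by differentiation, because the $b_j$ are constants once $\boldsymbol x$ is fixed. Note that $0<G'=G(1-G)\le 1/4$.

### 2.2 Bayesian Estimators

Given a prior $\Pi$ on a Borel set $\Theta\subset\mathbb R$, the posterior after $J$ items is

$$
\Pi_J(T)=\frac{\int_T L\,d\Pi}{\int_\Theta L\,d\Pi}.
$$

The estimators considered are the mean, any median, and the mode of $\Pi_J$.

## 3 Consistency of Bayesian Estimators under Adaptive Item Selection

We work with the three assumptions of Yang et al. (2024). The third concerns only the mode.

**Assumption 1.** $\Theta$ is bounded, and $\Pi$ has a density $\pi$ with $0<\pi\le A<\infty$ on $\Theta$.

**Assumption 2.** All item difficulties lie in a bounded set $\mathcal B\subset\mathbb R$.

**Assumption 3.** $\Theta$ is a closed interval, on which $\Pi$ has a positive log-concave density $\pi$.

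The following notation is used throughout.

- $\mathbb P_0$ and $\mathbb E_0$ denote probability and expectation under the true ability $\theta_0\in\Theta$.
- $F(r)=\Pi(|\theta-\theta_0|\le r)$ is the prior mass within distance $r$ of the truth.
- $I$ is a bounded interval containing $\theta_0$. Under Assumption 1, we take $I$ to be the convex hull of $\Theta$ and write $D$ for its length.
- $\kappa=\inf\{G'(\theta-b):\theta\in I,\ b\in\mathcal B\}$.

Under Assumption 2 we have $0<\kappa\le1/4$, and (1) gives

$$
|\ell''|\le J/4\ \text{ on }\mathbb R,
\qquad
\ell''\le-\kappa J\ \text{ on } I.
\tag{2}
$$

**Lemma 1.** *Suppose Assumption 2 holds. For real $u$ and $w$, put $d=(u-\theta_0)(w-u)$. Then*

$$
\mathbb E_0\frac{L(w)}{L(u)}\le
\begin{cases}
e^{-\kappa Jd} & \text{if } w\in I \text{ and } u \text{ lies between } \theta_0 \text{ and } w,\\[2pt]
e^{J|d|/4} & \text{always.}
\end{cases}
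$$

*Proof.* Let $u^*=\theta_0+w-u$. For every response pattern,

$$
\ell(\theta_0)+\ell(w)-\ell(u)-\ell(u^*)=\int_0^{u-\theta_0}\!\!\int_0^{w-u}\ell''(\theta_0+s+t)\,dt\,ds .
$$

By (2), this is at most $c$, where $c=-\kappa Jd$ in the first case and $c=J|d|/4$ in the second. Hence

$$
\mathbb E_0\frac{L(w)}{L(u)}=\sum_{\boldsymbol x}\frac{L(\theta_0)L(w)}{L(u)}\le e^c\sum_{\boldsymbol x}L(u^*)=e^c. \qquad\blacksquare
$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every item selection rule, every $J\ge1$, and every $\epsilon>0$ with $F(\kappa\epsilon)>0$,*

$$
\mathbb E_0\,\Pi_J\bigl(|\theta-\theta_0|>2\epsilon\bigr)\le 2\left(\frac{A}{\kappa J\epsilon\,F(\kappa\epsilon)}\right)^{1/2}e^{-\kappa J\epsilon^2/4}.
\tag{3}
$$

*In particular, if there is an $a>0$ such that $F(r)\ge ar$ for $0<r\le D$, then for every $M>0$,*

$$
\mathbb E_0\,\Pi_J\bigl(|\theta-\theta_0|>M/\sqrt J\bigr)\le\frac{4\sqrt{A/a}}{\kappa M}\,e^{-\kappa M^2/16}.
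\tag{4}
$$

*In that case $\Pi_J(|\theta-\theta_0|>M_J/\sqrt J)\to0$ in mean and in probability whenever $M_J\to\infty$.*

*Proof.* Let

$$
T=\{\theta\in\Theta:\theta>\theta_0+2\epsilon\},\qquad U=\{u\in\Theta:|u-\theta_0|\le\kappa\epsilon\},\qquad v=\theta_0+\epsilon .
$$

The Cauchy–Schwarz inequality gives

$$
\Pi(U)^2\le\int_\Theta L\,d\Pi\int_U L^{-1}\,d\Pi .
\tag{5}
$$

Therefore $\Pi_J(T)\le YZ$, where

$$
Y=\int_T\frac{L(\theta)}{L(v)}\,d\Pi(\theta),
\qquad
Z=\frac1{\Pi(U)^2}\int_U\frac{L(v)}{L(u)}\,d\Pi(u).
$$

Apply the first case of Lemma 1 to $Y$. Apply the second to $Z$, noting that $|u-\theta_0|\,|v-u|\le2\kappa\epsilon^2$ on $U$. This gives

$$
\mathbb E_0Y\le A\int_{v+\epsilon}^\infty e^{-\kappa J\epsilon(\theta-v)}\,d\theta=\frac{A\,e^{-\kappa J\epsilon^2}}{\kappa J\epsilon},
\qquad
\mathbb E_0Z\le\frac{e^{\kappa J\epsilon^2/2}}{F(\kappa\epsilon)} .
$$

A probability is at most its square root, so

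$$
\mathbb E_0\,\Pi_J(T)\le\mathbb E_0\sqrt{YZ}\le\sqrt{\mathbb E_0Y\;\mathbb E_0Z}.
\tag{6}
$$

The left tail is bounded in the same way with $v=\theta_0-\epsilon$, and adding the two bounds proves (3). For (4), take $2\epsilon=M/\sqrt J$. If $2\epsilon\le D$, substitute $F(\kappa\epsilon)\ge a\kappa\epsilon$ in (3). Otherwise the left side is zero. $\blacksquare$

Theorem 1 already allows adaptive selection, so the result for the mean and the median follows by integration.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $F(r)>0$ for all $r>0$. (The last condition is automatic if $\Theta$ is an interval or $\theta_0$ is an interior point.) Let $\hat\theta_J$ be the posterior mean or a posterior median. Under every item selection rule, $\hat\theta_J\to\theta_0$ in mean square, and hence in probability.*

*Proof.* We have $(\hat\theta_J-\theta_0)^2\le2\int(\theta-\theta_0)^2\,d\Pi_J$. For the mean, this follows from Jensen's inequality. For a median, it holds because at least half of the posterior mass lies at distance $|\hat\theta_J-\theta_0|$ or more from $\theta_0$. Thus

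$$
\mathbb E_0(\hat\theta_J-\theta_0)^2\le4\int_0^D s\;\mathbb E_0\,\Pi_J(|\theta-\theta_0|>s)\,ds ,
$$

which tends to zero by (3) and bounded convergence. $\blacksquare$

When (4) applies, inserting it in the last integral with $M=s\sqrt J$ shows that the mean squared error is $O(1/J)$. The result for the mode follows directly from Lemma 1, even when $\Theta$ is unbounded.

**Theorem 3.** *Suppose Assumptions 2 and 3 hold. The continuous version of the posterior density has a unique mode $\hat\theta_J$. Under every item selection rule, $\hat\theta_J\to\theta_0$ in probability.*

*Proof.* The finite concave function $\log\pi$ is continuous in the interior of $\Theta$ and has finite limits at finite endpoints. We may therefore take $\pi$ to be continuous and positive on $\Theta$. Then $\pi L$ is continuous, strictly log-concave and integrable, so it vanishes at any infinite end of $\Theta$. It thus has a unique maximizer, and it increases before that point and decreases after it.

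Take $I=[\theta_0-2,\theta_0+2]$ and $0<\epsilon\le1$. Let $\rho<\infty$ be the ratio of the maximum to the minimum of $\pi$ on $\Theta\cap I$. Put $u=\theta_0+\epsilon$ and $w=\theta_0+2\epsilon$. If $\hat\theta_J\ge w$, then $u,w\in\Theta$ and $\pi(w)L(w)\ge\pi(u)L(u)$, so $L(w)/L(u)\ge1/\rho$. By Markov's inequality and Lemma 1, this event has probability at most $\rho e^{-\kappa J\epsilon^2}$. The same argument applies to the left of $\theta_0$, and so

$$
\mathbb P_0\bigl(|\hat\theta_J-\theta_0|\ge2\epsilon\bigr)\le2\rho\,e^{-\kappa J\epsilon^2}\longrightarrow0. \qquad\blacksquare
$$

For fixed tests, Theorems 2 and 3 reduce to Corollaries 1 and 2 of Yang et al. (2024).

## 4 Comparison with the Original Statements

Our treatment differs from that of Yang et al. (2024) on three points.

**The radius.** Their Theorem 1 displays the radius $\sqrt J M_J$. Read literally, that statement is immediate, because the radius eventually exceeds $D$. Their text and proof concern the radius $M_J/\sqrt J$, which is the one treated here.

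**The passage to adaptive tests.** Conditioning on all the selected difficulties does not, in general, produce the response distribution of a fixed test. Under the rule $b_{j+1}=X_j$, for example, the difficulties determine every response. Section 3 does not use this step.

**The prior mass near the truth.** The theorem of Ghosal and van der Vaart (2007) that they invoke requires $\theta_0$ to be an interior point near which $\pi$ is bounded away from zero. This implies the condition $F(r)\ge ar$ used for (4). Our condition also allows endpoints. By Lebesgue's differentiation theorem, it holds at almost every $\theta_0\in\Theta$ under Assumption 1 alone.

At the remaining points, the original conclusions can fail. The next result settles exactly when they do. It is proved in the Appendix and is not used in Section 3.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, and fix any item selection rule.*

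*(a) The posterior mean, or a posterior median, converges to $\theta_0$ in probability if and only if $F(r)>0$ for all $r>0$.*

*(b) We have $\mathbb E_0\,\Pi_J(|\theta-\theta_0|>M_J/\sqrt J)\to0$ for every $M_J\to\infty$ if and only if there is a constant $C$ such that $F(2r)\le CF(r)$ for all $r>0$.*

Assumption 1 implies neither condition. The first fails for $\Theta=[0,1]\cup\{2\}$, $\pi\equiv1$ and $\theta_0=2$. The second fails even at an interior point of an interval. Take $\Theta=[-1,1]$, $\theta_0=0$, $\pi(0)=1$, and

$$
\pi(\theta)=\tfrac12\,\theta^{-2}e^{1-1/|\theta|}\qquad(\theta\ne0).
$$

This density is positive and bounded, but $F(r)=e^{1-1/r}$ for $r\le1$, so $F(2r)/F(r)\to\infty$ as $r\to0$.

## 5 Concluding Remarks

The large-sample guarantees for Bayesian adaptive testing under the Rasch model follow from a single bound on expected likelihood ratios. That bound requires only the normalization of the likelihood and its curvature for each response pattern, and adaptive selection disturbs neither.

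The argument therefore also applies, with different constants, to the two-parameter logistic model when the discriminations are bounded away from zero and infinity. It does not cover models with a guessing parameter, whose log-likelihood need not be concave.

## Appendix: Proofs

*Proof of Proposition 1(a).* Sufficiency is Theorem 2. Conversely, suppose $F(\delta)=0$ for some $\delta>0$, and fix $0<\eta<\min\{\delta/2,\ e^{-D}\delta^2/8\}$. Given the past and the next item, the two possible responses lead to posteriors $Q_0$ and $Q_1$ with $dQ_1/dQ_0\propto e^\theta$. Each response has conditional probability at least $\kappa$. It therefore suffices to show that the two resulting estimates cannot both lie within $\eta$ of $\theta_0$.

If the mean of $Q_0$ lies within $\eta$ of $\theta_0$, then $\operatorname{Var}_{Q_0}(\theta)\ge\delta^2/4$. The two means then differ by

$$
\frac{\operatorname{Cov}_{Q_0}(\theta,e^\theta)}{\int e^\theta\,dQ_0}\ge e^{-D}\operatorname{Var}_{Q_0}(\theta)>2\eta .
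$$

If $Q_i$ has a median within $\eta$ of $\theta_0$, then $Q_i(\theta>\theta_0)=1/2$. This cannot hold for both $i=0$ and $i=1$, since $dQ_1/dQ_0$ is strictly increasing. $\blacksquare$

*Proof of Proposition 1(b).* Suppose $F(2r)\le CF(r)$ for all $r>0$. Since $F(D)=1$, the function $F$ is positive. Moreover, $F(\epsilon)\le C^mF(\kappa\epsilon)$ with $m=\lceil\log_2(1/\kappa)\rceil$.

Only the estimate of $\mathbb E_0Y$ in the proof of Theorem 1 needs to change. Put $q=e^{-\kappa J\epsilon^2}$, and cut $T$ into the slices $k\epsilon<\theta-v\le(k+1)\epsilon$ for $k\ge1$. On slice $k$, Lemma 1 bounds the expected ratio by $q^k$, and the prior mass is at most $F((k+2)\epsilon)\le C^{k+1}F(\epsilon)$. Hence

$$
\mathbb E_0Y\;\mathbb E_0Z\le C^{m+1}q^{-1/2}\sum_{k\ge1}(Cq)^k .
$$

For $2\epsilon=M_J/\sqrt J$ we have $q\to0$, so the right side tends to zero. Inequality (6) and its counterpart for the left tail give the claim.

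For the converse, the claim clearly fails if $F$ vanishes at some positive radius. Assume then that $F>0$ and that $R_n=F(2r_n)/F(r_n)\to\infty$ along some sequence $r_n$. Since $R_n\le1/F(r_n)$, necessarily $r_n\to0$.

Apply (5) with $U=\{u\in\Theta:|u-\theta_0|\le2r\}$. For $u\in U$ and $|w-\theta_0|\le r$, the second case of Lemma 1 holds with $|d|\le6r^2$. Thus

$$
\mathbb E_0\,\Pi_J(|\theta-\theta_0|\le r)
\le\frac1{F(2r)^2}\int_{|w-\theta_0|\le r}\int_U\mathbb E_0\frac{L(w)}{L(u)}\,d\Pi(u)\,d\Pi(w)
\le e^{3Jr^2/2}\,\frac{F(r)}{F(2r)} .
$$

Take $r=r_n$ and $J=J_n=\lfloor(\log R_n)/(3r_n^2)\rfloor$, passing to a subsequence along which $J_n$ is positive and strictly increasing. The right side is at most $R_n^{-1/2}\to0$, while $r_n\sqrt{J_n}\to\infty$. Set $M_{J_n}=r_n\sqrt{J_n}$, and $M_J=J$ for all other $J$. Then $M_J\to\infty$, yet $\mathbb E_0\,\Pi_J(|\theta-\theta_0|>M_J/\sqrt J)\to1$ along $J_n$. $\blacksquare$
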